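# The Cost of Stable Linear Transforms That Outperform Wavelets on Objects with C² Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvelets represent objects with $C^2$ edges far more sparsely than wavelets do. On an $N\times N$ array, however, the fast curvelet transform takes order $N^2\log N$ operations, and the fast wavelet transform only order $N^2$. We show that for stable linear algorithms the logarithm is forced by sparsity alone. Take any frame of bounded condition number in which every pixel-averaged object with a $C^2$ edge has energy at most $\delta$ outside its $n$ largest coefficients, where $\delta\ge 1/N$. A linear circuit for its analysis or its synthesis, in which no wire amplifies a relative error by more than a constant, has size at least a constant times

$$N^2+\delta^{-2}\log_+\frac{1}{n\delta}.$$

Nothing is assumed about the shape or the number of the frame elements.

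The bound is attained, by tight frames depending on $(N,n,\delta)$, whenever $\delta\ge C\max(n^{-2},N^{-1})$. For $n\le cN$ this is the whole feasible range, up to constants: aliasing keeps every well-conditioned frame above $c/N$, whatever its cost. In particular, for $\sqrt N\le n\le N^{1-\epsilon}$, the best $\delta$ available to a stable linear-time transform has exact order $\sqrt{\log N}/N$.

**Keywords.** Curvelets, wavelets, edges, nonlinear approximation, linear circuits, uncertainty principles, Radon transform, aliasing.

## 1 Introduction

### 1.1 The Problem of Cost

An image transform is judged by how few coefficients it needs and by how much work they take to compute. On the first count, Candès and Donoho [4] established a large advantage for curvelets. If an object is $C^2$ away from a $C^2$ edge, the energy outside its $n$ largest curvelet coefficients is $O(n^{-2}(\log n)^3)$, against order $n^{-1}$ for wavelets. On the second count wavelets are ahead. They take $O(N^2)$ operations on an $N\times N$ array, while the fast curvelet transform [3] takes $O(N^2\log N)$.

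On pixel arrays, one might hope to improve on curvelets in two ways.

- *Speed.* Another frame, perhaps with no resemblance to curvelets, might be equally sparse and computable in linear time.
- *Resolution.* The error $n^{-2}$ reaches the pixel scale $1/N$ at $n\approx\sqrt N$. A frame designed for the grid might keep improving beyond that point.

For well-conditioned frames and stable linear algorithms, we rule out both improvements and find the exact order of the trade-off between sparsity and cost.

### 1.2 Quantifying Sparsity

Write $\square=[-\frac12,\frac12]^2$.

**Definition 1.1.** The class $\mathcal E(A)$ consists of the functions $f=f_0+f_1 1_B$ with the following properties. The $f_i$ are supported in the interior of $\square$ and have $C^2$ norm at most 1. The set $B\subset\square$ is bounded by a simple closed $C^2$ curve $\Gamma$ of length at most $A$. Each point of $\Gamma$ is touched by two open discs of radius $1/A$, one inside $B$ and one outside.

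This is the model of [4], with star-shapedness replaced by a nondegeneracy condition. Let $\Delta$ be the disc of radius $1/20$ about the origin. We fix $A$ so large that

$$f_0+f_1 1_H\in\mathcal E(A)\tag{1.1}$$

for every half-plane $H$ and all $f_0,f_1$ supported in $\Delta$ with $C^2$ norm at most 1. To arrange this, choose a smooth convex body between $[-\frac1{20},\frac1{20}]\times[0,\frac1{10}]$ and $[-\frac1{10},\frac1{10}]\times[0,\frac15]$. A suitable rigid copy of it lies in $\square$ and agrees with $H$ almost everywhere on $\Delta$.

Let $N\ge2$ be a power of two, and divide $\square$ into $N^2$ pixels. Let $V_N\subset L_2(\square)$ be the space of complex functions constant on pixels, with the normalized pixel indicators as coordinates. Let $P=P_N$ be the orthogonal projection onto $V_N$, which averages over pixels.

A *transform of condition $\kappa$* is a pair of linear maps $T:V_N\to\ell_2(\mathcal I)$ and $S:\ell_2(\mathcal I)\to V_N$, with $\mathcal I$ any finite set, such that

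$$ST=I,\qquad \|T\|\le1,\qquad\|S\|\le\kappa .$$

Tight frames correspond to $\kappa=1$. We abbreviate $TPf$ to $Tf$. For a sequence $\theta$, put

$$\operatorname{tail}_n(\theta)=\min_{|I|\le n}\sum_{i\notin I}|\theta_i|^2,\qquad \|\theta\|_{(K)}^2=\max_{|I|\le K}\sum_{i\in I}|\theta_i|^2 .$$

Our measure of performance, for $n\ge1$, is

$$\operatorname{Err}_n(T)=\sup_{f\in\mathcal E(A)}\operatorname{tail}_n(Tf).$$

The tail is the quantity through which [4] bounds the approximation error. Reconstructing $Pf$ from the $n$ largest coefficients gives squared error at most $\kappa^2\operatorname{tail}_n(Tf)$. For a basis, no $n$-term approximation has squared error below $\operatorname{tail}_n(Tf)$. For redundant frames, our lower bounds concern the tail.

### 1.3 Quantifying Cost

A *linear circuit* is a finite directed acyclic graph with at most two wires entering and two leaving each node. Each wire $e$ carries an arbitrary constant $c_e\in\mathbb C$. The input nodes have no entering wires and hold the coordinates of the data. Every other node holds the sum, over its entering wires, of $c_e$ times the value at the start of $e$. The output nodes are distinct from the inputs and have no leaving wires.

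For a node $v$, let $a_v$ be the linear form computed at $v$. Let $b_v$ be the change in the output vector caused by adding 1 to the value at $v$.

**Definition 1.2.** The *gain* of a wire $e$ from $u$ to $v$ is $g_e=|c_e|\,\|a_u\|\,\|b_v\|$. The *total gain* of the circuit is $G=\sum_e g_e$.

A relative error $\eta$ on the wire $e$ changes the computed matrix by exactly $|\eta| g_e$ in norm. We call a family of circuits *stable* if its gains are uniformly bounded.

The basic example is a *rotation network*. It starts with the data and any number of zero registers, applies $2\times2$ unitary gates to pairs of registers, and outputs all the registers used. It therefore computes a tight frame. The normalized FFT and orthogonal filter banks have this form [15]. A network with $k$ gates is a circuit with at most $N^2+6k$ wires, each of gain at most 1.

### 1.4 Sparsity versus Cost

Set

$$\Phi(N,n,\delta)=N^2+\delta^{-2}\log_+\frac1{n\delta}.$$

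Unless stated otherwise, $c$ and $C$ are positive constants depending only on $A$ and $\kappa$.

**Theorem 1.3.** *Let $(T,S)$ be a transform of condition $\kappa$ with $\operatorname{Err}_n(T)\le\delta$, where $\delta\ge1/N$. Every linear circuit computing $T$ or $S$ has total gain*

$$G\ge c\,\Phi(N,n,\delta).$$

*In particular, if all gains are at most $g$, the circuit has at least $c\,\Phi(N,n,\delta)/g$ wires.*

The bound is sharp.

**Theorem 1.4.** *If $\delta\ge C\max(n^{-2},N^{-1})$, there is a tight frame, depending on $N,n,\delta$, which satisfies $\operatorname{Err}_n(T)\le\delta$ and is computed by a rotation network with at most $C\,\Phi(N,n,\delta)$ gates.*

The restriction on $\delta$ is sharp as well.

**Theorem 1.5.** *If $n\le cN$, every transform of condition $\kappa$ satisfies*

$$\operatorname{Err}_n(T)\ge c\max(n^{-2},N^{-1}).$$

**Corollary 1.6.** *Fix $0<\epsilon<1/2$, and let $N\to\infty$ with $\sqrt N\le n\le N^{1-\epsilon}$. Among transforms of bounded condition computed by stable circuits:*

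1. *order $N^2\log N$ wires are necessary and sufficient for $\operatorname{Err}_n(T)=O(1/N)$;*
2. *with $O(N^2)$ wires, the smallest attainable order of $\operatorname{Err}_n(T)$ is $\sqrt{\log N}/N$.*

### 1.5 Significance

Wavelets need about $1/\delta$ terms for accuracy $\delta$, so $K=1/(n\delta)$ is the saving over wavelets. At pixel accuracy, a saving of $K$ costs order $\log K$ operations per pixel. This is also the cost of splitting the frequency plane into $K$ directions by repeated bisection. Thus the scale of frames from wavelets to curvelets described in [4, Section 3] reflects a constraint on all stable transforms.

For example, the contourlet transform [6] runs in linear time when the depth of its directional filter bank is fixed, while its approximation theory requires that depth to grow. Theorem 1.3 shows that no stable, well-conditioned redesign can have both properties at pixel accuracy.

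Theorem 1.5 limits the conclusion of [4] that a fixed frame can match adaptive methods. Piecewise affine approximation on $n$ adapted triangles has squared error $O(n^{-2})$ [11], and pixel averaging cannot increase that error. Every well-conditioned frame, in contrast, has a tail of at least $c/N$ throughout $\sqrt N\le n\le cN$.

### 1.6 Sources and Related Work

The closest lower bounds concern specified matrices. Morgenstern [12] treated the unnormalized Fourier matrix in circuits with bounded constants. Ailon treated the normalized one, first in rotation networks [1] and then in well-conditioned computations [2]. Khanipov [10] proved an $N^2\log N$ bound for certain discrete Radon transforms computed with additions only. Limits on approximation rates, such as those of Donoho [7] and Schäfer [14], do not address the cost of the transform. We know of no earlier superlinear cost bound that follows from a frame's performance on edges.

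Several ingredients are borrowed.

- Gains are a standard measure of round-off sensitivity in filter design [9].
- Section 5 multiplies forward and backward quantities, as Ailon's potential function does [2]. Its conservation law is a form of Tellegen's theorem. We use graph cuts in place of entropy.
- Lemma 6.1 is an uncertainty principle in the tradition of [8].
- The $n^{-2}$ part of Theorem 1.5 is the familiar hypercube argument [7].
- Our frames combine the variable angular splitting of [4, Section 3] with the wrapping method of [3].

## 2 A Family of Digital Tight Frames

We use the convention $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$, and regard $\square$ as a torus when convenient. In this section $N$ is large.

### 2.1 Localization in Frequency

Choose a real $w\in C_c^\infty(-1,1)$ with $\sum_{\ell\in\mathbb Z}w(t-\ell)^2=1$. Choose a real smooth $\Theta_1$ supported in $\{\frac12\le|\xi|\le2,\ |\xi_2|\le2|\xi_1|\}$ such that, with $\Theta_2(\xi_1,\xi_2)=\Theta_1(\xi_2,\xi_1)$,

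$$\sum_{\lambda\in2^{\mathbb Z}}(\Theta_1^2+\Theta_2^2)(\xi/\lambda)=1\qquad(\xi\ne0).$$

The scales are the powers of two $\lambda$ with $N^{1/4}\le\lambda\le N/8$. At each scale put

$$R=N/\lambda,\qquad m=\text{the least power of two}\ge\sqrt N R^{-1/8},\qquad q=\max(1,\lambda/m).\tag{2.1}$$

We use the windows

$$W_{\lambda,\ell}(\xi)=\Theta_1(\xi/\lambda)\,w(q\xi_2/\xi_1-\ell),\qquad|\ell|\le2q,$$

their mirror images under $\xi_1\leftrightarrow\xi_2$, and one more window $W_0\ge0$ that makes the sum of the squares equal to 1. The window $W_0$ vanishes for $2N^{1/4}\le|\xi|\le N/8$.

The transform $T_N$ acts on $x\in V_N$ in three steps.

1. Compute $F(\xi)=N^{-2}\sum_p x(p)e^{-2\pi i\xi\cdot p}$ for $\xi\in\Xi=\mathbb Z^2\cap[-N/2,N/2)^2$, where $p$ runs over the pixel centres.
2. Multiply $F$ by each window, and output $W_0F$.
3. With $L_1=8\lambda$ and $L_2=8\lambda/q$, output
$$\theta_{\lambda,\ell,z}=(L_1L_2)^{-1/2}\sum_\xi W_{\lambda,\ell}(\xi)F(\xi)e^{2\pi i\xi\cdot z},\qquad z\in(L_1^{-1}\mathbb Z\times L_2^{-1}\mathbb Z)/\mathbb Z^2,\tag{2.2}$$
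and do likewise for the mirror windows.

On the support of $W_{\lambda,\ell}$ we have $|\xi_1|\le2\lambda$ and $|\xi_2-\ell\xi_1/q|\le2\lambda/q$. Reduction modulo $(L_1,L_2)$ is injective there, so (2.2) is a unitary FFT of a zero-padded array. These arrays have total size $O(N^2)$. Step 2 takes $O(1)$ gates per frequency. Hence $T_N$ is computed by a rotation network with $O(N^2\log N)$ gates.

### 2.2 Localization in Space

Let $M\le\sqrt N$ be a power of two, and put $b=M/N$. For $z\in b\mathbb Z^2/\mathbb Z^2$ let

$$w_z(y)=w\big((y_1-z_1)/b\big)\,w\big((y_2-z_2)/b\big).$$

Let $\bar w_z\in V_N$ agree with $w_z$ at the pixel centres. Then $\sum_z\bar w_z^2=1$, and by symmetry $\|\bar w_z\|=b$. The map

$$x\longmapsto\big(b\,c_z,\ \bar w_z(x-c_z)\big)_z,\qquad c_z=b^{-2}\langle x,\bar w_z^2\rangle,\tag{2.3}$$

is therefore an isometry.

It takes $O(N^2)$ gates. First form the products $\bar w_zx$. In each block, use $O(M^2)$ gates to rotate $\bar w_z/b$ to a coordinate vector, move that coordinate to a fresh register, and undo the rotation.

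To finish, pad each residual $\bar w_z(x-c_z)$ with zeros to a $32M\times32M$ array centred at $z$, and apply $T_{32M}$. To the array $(bc_z)$, apply the periodic two-dimensional Daubechies transform with two vanishing moments [5], which takes a linear number of gates [15]. The resulting tight frame $T_{N,M}$ uses $O(N^2\log 2M)$ gates.

## 3 Why Is There a Logarithm?

This section is heuristic, and the proofs do not depend on it.

Take an orthonormal basis and $\delta\approx1/N$. There are about $N^2$ distinguishable strips of width one pixel. If each is carried by $n$ basis elements, then a typical basis element is correlated with about $n$ strips. By Radon inversion, a normalized pixel is a combination of normalized strips with weights $O(N^{-1/2})$. The entries of a typical row of $T$ are therefore $O(\sqrt{n/N})$, and a typical pixel is shared among at least $N/n$ coefficients.

In a graph of bounded degree, reaching that many outputs takes about $\log(N/n)$ steps. If each wire can carry only a bounded amount of signal, $N^2$ such journeys require $N^2\log(N/n)$ wires.

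A proof must deal with three further points. A frame may have atypical elements. Signals in a circuit may cancel. And at accuracy $\delta$, pixels must be replaced by bumps of width about $\delta$.

## 4 Architecture of the Proofs

Theorems 1.3 and 1.4 rest on three statements. The first says that spreading localized inputs is expensive.

**Theorem 4.1.** *Let $(T,S)$ have condition $\kappa$, and let a circuit of total gain $G$ compute $T$ or $S$. Then $\kappa G\ge N^2$. Moreover, if $(x_j)$ is an orthonormal family in $V_N$, each member supported on at most $s$ pixels, and $K\ge s$, then*

$$\kappa G\ge\log_5(K/s)\sum_j\big(1-\kappa\|Tx_j\|_{(K)}\big).$$

The second says that a transform which concentrates edges must spread localized inputs.

**Theorem 4.2.** *For each $\eta>0$ there are $c_\eta,C_\eta>0$ with the following property. Suppose $\|T\|\le1$ and $\operatorname{Err}_n(T)\le\delta$, where $1/N\le\delta\le c_\eta$. Put $K=c_\eta/(n\delta)$. Then $V_N$ contains at least $c_\eta\delta^{-2}$ orthonormal vectors $x_j$, each supported on at most $C_\eta\delta^2N^2$ pixels, for which the average of $\|Tx_j\|_{(K)}$ is at most $\eta$.*

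The third describes the frames of Section 2.

**Theorem 4.3.** *We have $\operatorname{Err}_{C\sqrt N}(T_N)\le C/N$ and $\operatorname{Err}_{CN/\sqrt M}(T_{N,M})\le C/N$.*

### 4.1 Proof of Theorem 1.3

Take $\eta=1/(2\kappa)$. If $\delta>c_\eta$, then $\Phi\le CN^2$, and the bound $\kappa G\ge N^2$ suffices.

Otherwise, combine Theorems 4.1 and 4.2 with $s=C_\eta\delta^2N^2$. They give $\delta^{-2}\log(K/s)\le CG$, an inequality which is trivial when $K<s$. Consequently

$$\delta^{-2}\log\frac1{n\delta}\le CG+\delta^{-2}\log(C\delta^2N^2)\le CG+CN^2\le C'G.\qquad∎$$

### 4.2 Proof of Theorem 1.4

We first claim that for $1\le K\le\sqrt N$ there is a network with $O(N^2\log2K)$ gates and

$$\operatorname{Err}_{C_1N/K}(T)\le C_1/N.\tag{4.1}$$

For bounded $N$ the identity will do. Otherwise let $M$ be the least power of two with $M\ge K^2$. If $M\le\sqrt N$, use $T_{N,M}$. If not, $\log N\le C\log2K$, and we use $T_N$.

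Since $\|f\|^2\le4$ on $\mathcal E(A)$, we may assume $\delta<4$. Let $N'$ be the least power of two with $N'\ge C_2/\delta$, where $C_2$ is a large constant. Put $K=\max(1,C_1N'/n)$. If the constant in the hypothesis is large enough, then $N'\le N$ and $K\le\sqrt{N'}$.

With $O(N^2)$ gates, Haar steps split $P_Nf$ into $P_{N'}f$ and detail coefficients. The details have energy at most $\|f-P_{N'}f\|^2\le C/N'$. Apply (4.1) at resolution $N'$ to $P_{N'}f$. The tail after $n$ terms is at most $(C+C_1)/N'\le\delta$, and the number of gates is $O(N^2+N'^2\log2K)=O(\Phi)$. ∎

### 4.3 Proof of Corollary 1.6

For $1/N\le\delta\le\sqrt{\log N}/N$ and large $N$,

$$\tfrac\epsilon2\log N\le\log\frac1{n\delta}\le\log N .$$

Part 1 follows from Theorems 1.3 and 1.4 with $\delta$ a large multiple of $1/N$.

For part 2, take $\delta=\eta\sqrt{\log N}/N$ with $0<\eta\le1$ fixed. Then $\Phi\ge\epsilon N^2/(2\eta^2)$, which is incompatible with a given linear budget when $\eta$ is small. For $\eta=1$ we have $\Phi\le2N^2$, and Theorem 1.4 applies. ∎

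## 5 Flow Analysis of Circuits

We prove Theorem 4.1. Reversing the wires of a circuit for $S$ and conjugating its constants gives a circuit for $S^*$ with the same gains. So we may assume that the circuit computes $L$, where $(L,L')$ is either $(T,S^*)$ or $(S^*,T)$. In both cases $\|L'\|\le\kappa$ and $\langle Lx,L'x\rangle=\|x\|^2$.

Fix a unit vector $x$, and put $y=L'x$. On a wire $e$ from $u$ to $v$, define the flow

$$\pi_e(x)=c_e\,a_u(x)\,\langle b_v,y\rangle .$$

**Capacity.** If $(x_j)$ is orthonormal, the Cauchy–Schwarz and Bessel inequalities give

$$\sum_j|\pi_e(x_j)|\le|c_e|\,\|a_u\|\,\|L'^*b_v\|\le\kappa g_e.\tag{5.1}$$

**Conservation.** Put $t_v=a_v(x)\langle b_v,y\rangle$. If $v$ is not an input, the flows entering $v$ sum to $t_v$, by the definition of the value at $v$. If $v$ is not an output, then $b_v=\sum_{e:v\to v'}c_eb_{v'}$, so the flows leaving $v$ sum to $t_v$.

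The numbers $t_v$ at the inputs vanish outside the support of $x$ and sum to $\langle Lx,y\rangle=1$. At the $i$th output, $t_v=(Lx)_i\overline{y_i}$.

Let $U$ be a set of nodes containing the inputs in the support of $x$. Let $I(U)$ be the set of outputs in $U$, and let $\partial U$ be the set of wires with exactly one end in $U$. Summing outflow minus inflow over $U$ gives

$$\sum_{e\in\partial U}|\pi_e(x)|\ge1-\sum_{i\in I(U)}|(Tx)_i|\,|(S^*x)_i|\ge1-\kappa\|Tx\|_{(|I(U)|)}.\tag{5.2}$$

**Cuts.** Let $U_r$ be the set of nodes within undirected distance $r$ of the support of $x$. The sets $\partial U_0,\partial U_1,\dots$ are pairwise disjoint. Since degrees are at most four, $|U_r|\le5^rs$ when $x$ is supported on at most $s$ pixels. At least $\log_5(K/s)$ integers $r\ge0$ satisfy $5^rs\le K$. Applying (5.2) to each of them, we obtain

$$\sum_e|\pi_e(x)|\ge\log_5(K/s)\big(1-\kappa\|Tx\|_{(K)}\big).$$

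Summing over $x=x_j$ and using (5.1) proves the second assertion.

For the first, note that $U_0$ contains no outputs, so (5.2) gives $\sum_e|\pi_e(x)|\ge1$. Sum this over the $N^2$ normalized pixel indicators and use (5.1). ∎

## 6 Radon Analysis of Sparse Transforms

Throughout this section, $\|T\|\le1$ and $\operatorname{Err}_n(T)\le\delta$. Write $(Tx)_i=\langle x,\phi_i\rangle$, where $\phi_i\in V_N$ and $\|\phi_i\|\le1$. We will use the elementary inequality

$$\operatorname{tail}_{n+n'}(\theta+\theta')^{1/2}\le\operatorname{tail}_n(\theta)^{1/2}+\operatorname{tail}_{n'}(\theta')^{1/2}.\tag{6.1}$$

### 6.1 Superpositions of Strips

Fix $\chi\in C_c^\infty(\Delta)$ with $0\le\chi\le1$ and $\chi=1$ on $\{|x|\le1/40\}$. By (1.1),

$$\operatorname{tail}_n\big(T(\chi1_H)\big)\le C\delta\quad\text{for every half-plane }H.\tag{6.2}$$

Let $\mathbf u_\vartheta=(\cos\vartheta,\sin\vartheta)$, $E_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\Omega=[0,\pi)\times[-1,1]$. Given $0<r\le1/2$, define the strips and their superpositions by

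$$h_{\vartheta,t}(x)=\chi(x)1_{\{|x\cdot\mathbf u_\vartheta-t|\le r\}},\qquad\mathcal B\mu=\int_\Omega\mu(\omega)h_\omega\,d\omega .$$

Direct integration gives

$$\int_{-1}^1e^{2\pi i\rho t}h_{\vartheta,t}\,dt=\frac{\sin2\pi\rho r}{\pi\rho}\,\chi E_{\rho\mathbf u_\vartheta}.\tag{6.3}$$

**Lemma 6.1.** *Let $\mu$ be a random function on $\Omega$ with $\|\mu\|_\infty\le\Lambda$. Suppose that for all $\varphi\in L_2(\Omega)$ and $\phi\in V_N$,*

$$\mathbb E\Big|\int_\Omega\mu\varphi\Big|^2\le C_0r^{-1}\|\varphi\|^2,\qquad\mathbb E|\langle\mathcal B\mu,\phi\rangle|^2\le C_0r^2\|\phi\|^2.\tag{6.4}$$

*Then for all $\varepsilon,K>0$, with $C$ depending also on $C_0$,*

$$\mathbb E\|T\mathcal B\mu\|_{(K)}^2\le C\big(\varepsilon+\delta/r+Kn\Lambda^2r^5\varepsilon^{-2}\big).$$

*Proof.* Write $Th_\omega=s_\omega+s'_\omega$, where $s_\omega$ consists of the $2n$ largest entries, with ties broken by index. A strip is a difference of two windowed half-planes, and $\|h_\omega\|^2\le r$. Hence, by (6.1) and (6.2),

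$$\|s_\omega\|_1\le\sqrt{2nr},\qquad\|s'_\omega\|_2^2\le C\delta .$$

Put $\sigma_i=\int_\Omega|s_\omega(i)|\,d\omega$, so that $\sum_i\sigma_i\le2\pi\sqrt{2nr}$. Call $i$ *exceptional* if $\sigma_i>2\pi\sqrt{2nr}\,r^2/\varepsilon$. There are at most $\varepsilon r^{-2}$ exceptional indices. By the second inequality in (6.4), the expected energy of $T\mathcal B\mu$ on them is at most $C_0\varepsilon$.

For any other index, write

$$(T\mathcal B\mu)_i=\int\mu(\omega)s_\omega(i)\,d\omega+\int\mu(\omega)s'_\omega(i)\,d\omega .$$

The first term has modulus at most $\Lambda\sigma_i$. Any $K$ such terms therefore have energy at most $CKn\Lambda^2r^5\varepsilon^{-2}$. By the first inequality in (6.4), the expected energy of all the second terms together is at most $C_0r^{-1}\int\|s'_\omega\|^2d\omega\le C\delta/r$. ∎

### 6.2 Proof of Theorem 4.2

Let $1/N\le r\le1/160$. Fix a nonzero smooth $\psi\ge0$ supported in the unit disc. Let $p$ be uniformly distributed over the points of $9r\mathbb Z^2$ with $|p|\le1/80$. There are at least $cr^{-2}$ of these. Put

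$$\psi_p(x)=r^{-1}\psi\Big(\frac{x-p}r\Big),\qquad\mu_p(\vartheta,t)=\frac1{2r}\int_{\mathbb R}\hat\psi_p(\rho\mathbf u_\vartheta)\,|\rho|\,e^{2\pi i\rho t}\,d\rho .$$

Then $\|\mu_p\|_\infty\le Cr^{-2}$. By (6.3) and Fourier inversion in polar coordinates,

$$\mathcal B\mu_p=\chi\cdot(\psi_p*k_r),\qquad\hat k_r(\xi)=\frac{\sin2\pi r|\xi|}{2\pi r|\xi|}.$$

Here $k_r$ is the planar projection of the uniform probability measure on the sphere of radius $r$ in $\mathbb R^3$. Thus $\psi_p*k_r$ is supported in $\{|x-p|\le2r\}$, where $\chi=1$. It has integral $r\int\psi$ and norm at most $\|\psi\|$. The supports are disjoint, which gives the second inequality in (6.4).

For the first inequality, let $F=\sum_p\alpha_p\psi_p$. By Plancherel's theorem in $t$,

$$\Big\|\sum_p\alpha_p\mu_p\Big\|^2_{L_2(\Omega)}\le\frac1{4r^2}\int|\hat F(\xi)|^2|\xi|\,d\xi\le Cr^{-2}\|F\|\,\|\nabla F\|\le Cr^{-3}\sum_p|\alpha_p|^2 .$$

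By duality, $\sum_p|\int\mu_p\varphi|^2\le Cr^{-3}\|\varphi\|^2$. Dividing by the number of points gives the required bound.

The averages $P\mathcal B\mu_p$ are supported in the disjoint discs $\{|x-p|\le4r\}$, so each occupies at most $16\pi r^2N^2$ pixels. Their integrals are still $r\int\psi$, so their norms are bounded below. Normalize them to obtain an orthonormal family $(x_p)$. Lemma 6.1 yields

$$\mathbb E\|Tx_p\|_{(K)}^2\le C\big(\varepsilon+\delta/r+Knr\varepsilon^{-2}\big).$$

Choose $\varepsilon\le1$ with $3C\varepsilon\le\eta^2$, and take $r=\delta/\varepsilon$. This is admissible when $1/N\le\delta\le\varepsilon/160$. The right side is then at most $\eta^2$ for every $K\le\varepsilon^4/(n\delta)$. ∎

### 6.3 Aliasing: The Bound $c/N$ in Theorem 1.5

On the pixel grid, a ridge in one direction is also a superposition of strips in other directions. We show that its coefficients would have to be both concentrated and spread.

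Suppose that $N\delta$ and $n/N$ are small. Since $n\ge1$, this makes $N$ large. Take $r=1/(8N)$, and fix a nonzero $\zeta$ with $\hat\zeta\in C_c^\infty(\frac18,\frac14)$. For $(\vartheta,\tau)$ uniform on $[\frac\pi6,\frac\pi3]\times[-\frac1{80},\frac1{80}]$, define the ridge

$$v(x)=\chi(x)\sqrt N\,\zeta\big(N(x\cdot\mathbf u_\vartheta-\tau)\big)=N^{-1/2}\int\hat\zeta(\rho/N)e^{-2\pi i\rho\tau}\,\chi(x)E_{\rho\mathbf u_\vartheta}(x)\,d\rho .\tag{6.5}$$

**The ridge survives averaging.** Let $X\ge1/40$ be the integral of $\chi^2$ along the line $x\cdot\mathbf u_\vartheta=\tau$. Uniformly in the parameters,

$$\|v\|^2=X\|\zeta\|^2+o(1),\qquad N^{-2}\|\nabla v\|^2=X\|\zeta'\|^2+o(1).$$

We have $\|\zeta'\|\le\frac\pi2\|\zeta\|$, and Poincaré's inequality on pixels gives $\|v-Pv\|\le\|\nabla v\|/(\pi N)$. Hence $\|v-Pv\|\le(\frac12+o(1))\|v\|$, and

$$\|Tv\|\ge\|Pv\|/\kappa\ge c.\tag{6.6}$$

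**Its coefficients are concentrated.** Given $\varepsilon>0$, approximate $\zeta$ within $\varepsilon$ in $L_2(\mathbb R)$ by a step function with $J=J(\varepsilon)$ jumps. Then $v$ is within $\varepsilon$ of a combination of $J$ windowed half-planes, with coefficients $O_\varepsilon(\sqrt N)$. By (6.1) and (6.2),

$$\operatorname{tail}_{Jn}(Tv)^{1/2}\le\varepsilon+C_\varepsilon\sqrt{N\delta}.\tag{6.7}$$

**Its coefficients are spread.** For $\xi=\rho\mathbf u_\vartheta$ with $N/8\le\rho\le N/4$, write

$$\xi'=\xi+(N,0)=\rho'\mathbf u_{\vartheta'},\qquad N\le\rho'\le5N/4 .$$

Integration over a pixel shows that $PE_\xi=\gamma(\xi)PE_{\xi'}$, where $\gamma(\xi)=1+N/\xi_1\le17$. Let $v'$ be obtained from (6.5) by replacing $E_\xi$ with $\gamma(\xi)E_{\xi'}$. Since $\chi$ varies by $O(1/N)$ on a pixel,

$$\|Pv-Pv'\|\le CN^{-1/2}.\tag{6.8}$$

For fixed $\vartheta$ we have $d\vartheta'/d\rho=N\sin\vartheta/\rho'^2\asymp1/N$, so $\rho$ and $\rho'$ are functions of $\vartheta'$. By (6.3), $v'=\mathcal B\mu$, where

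$$\mu(\vartheta',t)=N^{-1/2}\hat\zeta(\rho/N)\,e^{-2\pi i\rho\tau}\,\gamma(\xi)\,\frac{\pi\rho'}{\sin2\pi\rho'r}\,e^{2\pi i\rho't}\,\frac{d\rho}{d\vartheta'}$$

on the range of $\vartheta'$, and $\mu=0$ elsewhere. The sine is at least $1/\sqrt2$, so $\|\mu\|_\infty\le CN^{3/2}$.

To check (6.4), put $\tilde\varphi(\vartheta',\rho')=\int\varphi(\vartheta',t)e^{2\pi i\rho't}dt$. Note that $\rho\,d\rho\,d\vartheta=\rho'd\rho'd\vartheta'$ and $\rho\asymp\rho'\asymp N$. Plancherel's theorem in $\tau$, followed by this change of variables, gives

$$\mathbb E\Big|\int\mu\varphi\Big|^2\le CN\iint|\tilde\varphi(\vartheta',\rho')|^2d\rho\,d\vartheta\le CN\|\varphi\|^2,$$

$$\mathbb E|\langle v',\phi\rangle|^2\le CN^{-1}\iint|\widehat{\chi\phi}(\xi')|^2d\rho\,d\vartheta\le CN^{-2}\|\phi\|^2 .$$

By Lemma 6.1, some choice of $(\vartheta,\tau)$ satisfies

$$\|Tv'\|^2_{(Jn)}\le C\big(\varepsilon+N\delta+Jn^2N^{-2}\varepsilon^{-2}\big).$$

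Combining this with (6.6)–(6.8), we find for $\varepsilon\le1$ that

$$c\le C\sqrt\varepsilon+C_\varepsilon\big(\sqrt{N\delta}+n/N\big)+CN^{-1/2}.$$

Fix $\varepsilon$ with $C\sqrt\varepsilon\le c/2$. The inequality then fails if $N\delta$ and $n/N$ are both sufficiently small. ∎

### 6.4 The Bound $cn^{-2}$ in Theorem 1.5

Let $k$ be the least power of two with $k\ge4\kappa^2\sqrt n$. For $n\le cN$ we have $k\le N$. Divide $\square$ into $k^2$ equal squares. Place in each a translate $\psi_j$ of one nonnegative bump, with $C^2$ norm at most 1 and integral at least $ck^{-4}$. The $P\psi_j$ are orthogonal and have a common norm $\sigma\ge ck^{-3}$.

Let $\theta=T(\sum_j\pm\psi_j)$, with independent random signs. Then $\mathbb E|\theta_i|^2\le\sigma^2$ and $\sum_i\mathbb E|\theta_i|^2\le k^2\sigma^2$. Since $\mathbb E|\theta_i|^4\le3(\mathbb E|\theta_i|^2)^2$, some choice of signs has $\|\theta\|_4^4\le3k^2\sigma^4$. For that choice,

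$$\operatorname{tail}_n(\theta)\ge\kappa^{-2}k^2\sigma^2-\sqrt{3n}\,k\sigma^2\ge\tfrac12\kappa^{-2}k^2\sigma^2\ge cn^{-2}.$$

This completes the proof of Theorem 1.5. ∎

## 7 Analysis of the Digital Frames

It remains to prove Theorem 4.3. Let $f\in\mathcal E(A)$, and let $\beta:\mathbb R/\mathbb Z\to\Gamma$ have constant speed. Then $|\beta'|\asymp1$ and $|\beta''|\le C$. The curve is a union of boundedly many Lipschitz graphs, so its length inside any disc is at most $C$ times the radius. Summing over dyadic annuli gives, for $0<D\le1$ and every $x$,

$$\sum_{y\in x+\mathbb Z^2}\int_0^1\big(1+|y-\beta(s)|/D\big)^{-3}ds\le CD.\tag{7.1}$$

Since $f$ is bounded and has bounded variation,

$$\|f(\cdot+y)-f\|^2\le C|y|,\qquad\|f-Pf\|^2\le C/N.\tag{7.2}$$

### 7.1 Reduction to Measures on the Edge

We begin with $T_N$. Taking for $y$ the two pixel steps in (7.2) gives

$$\sum_{\xi\in\Xi}(|\xi|/N)^2|\hat f(\xi)|^2\le C/N.\tag{7.3}$$

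On $\Xi$ we have $\widehat{Pf}=\varsigma F$, where

$$\varsigma(\xi)=\prod_{i=1}^2\frac{\sin(\pi\xi_i/N)}{\pi\xi_i/N}\ge\frac4{\pi^2},\qquad|1-\varsigma(\xi)|\le C|\xi|/N .$$

Hence $\sum_\Xi|F-\hat f|^2\le C/N$. Steps 2 and 3 of the transform are isometric, so we may replace $F$ by $\hat f$.

Among the outputs $W_0\hat f$, keep the $O(\sqrt N)$ entries with $|\xi|<2N^{1/4}$. The rest have energy $O(1/N)$ by (7.3).

By symmetry, it suffices to consider the windows $W_{\lambda,\ell}$. In the sense of distributions, $\partial_1f=f'+\nu'$ and $\partial_1f'=f''+\nu''$, where

$$f'=\partial_1f_0+(\partial_1f_1)1_B,\qquad f''=\partial_1^2f_0+(\partial_1^2f_1)1_B,$$

and $\nu',\nu''$ are measures on $\Gamma$ with bounded Lipschitz densities. Thus

$$\hat f=\frac{\widehat{\nu'}}{2\pi i\xi_1}+\frac{\widehat{\nu''}}{(2\pi i\xi_1)^2}+\frac{\widehat{f''}}{(2\pi i\xi_1)^2}.$$

The last term contributes energy $O(\lambda^{-4})$ at scale $\lambda$, and $O(1/N)$ over all scales $\lambda\ge N^{1/4}$. On the support of $\Theta_1(\cdot/\lambda)$, each of the other two terms has the form

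$$\lambda^{-1}\hat\Psi(\xi/\lambda)\,\hat\nu(\xi).\tag{7.4}$$

Here $\Psi$ is a fixed Schwartz function, and $\nu$ is the image under $\beta$ of $a(s)\,ds$, with $a$ uniformly bounded and Lipschitz.

**Lemma 7.1.** *At scale $\lambda$, the coefficients (2.2) of (7.4) have energy at most $CN^{-1}R^{-1/12}$ outside a set of at most $C\sqrt NR^{-1/16}$ indices.*

Both bounds are summable over dyadic $R\ge1$, so the lemma gives the first assertion of Theorem 4.3.

### 7.2 Proof of Lemma 7.1

**Straightening the edge.** For $0\le k<m$, put $x_k=\beta(k/m)$ and $\tau_k=\beta'(k/m)$. Split $\nu$ by the partition of unity $w(ms-k)^2$. Replace its $k$th piece by $\nu_k$, the image of $a(k/m)\,w(ms)^2ds$ under $s\mapsto x_k+s\tau_k$.

This changes the density by $O(1/m)$ and moves points by $O(m^{-2})$. By (2.1) and $R\le N^{3/4}$,

$$m^{-1}+\lambda m^{-2}\le R^{-13/24}+R^{-3/4}\le2R^{-13/24}.$$

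The resulting change in the inverse Fourier transform of (7.4) is therefore bounded at $x$ by

$$CR^{-13/24}\,\lambda\int_0^1(1+\lambda|x-\beta(s)|)^{-3}ds .$$

Its periodization has $L_1$ norm $O(R^{-13/24}/\lambda)$ and, by (7.1), supremum $O(R^{-13/24})$. So the change in the coefficients has energy at most

$$CR^{-13/12}/\lambda=CN^{-1}R^{-1/12}.$$

**One straight piece.** We have

$$\hat\nu_k(\xi)=a(k/m)\,m^{-1}e^{-2\pi i\xi\cdot x_k}\,\widehat{w^2}(\xi\cdot\tau_k/m).$$

By Poisson summation, the coefficient with index $(\ell,z)$ is now $\sum_k\sum_{y\in z+\mathbb Z^2}t(k,\ell,y)$, where

$$t(k,\ell,y)=(L_1L_2)^{-1/2}\lambda^{-1}\int W_{\lambda,\ell}(\xi)\hat\Psi(\xi/\lambda)\hat\nu_k(\xi)e^{2\pi i\xi\cdot y}d\xi .$$

Substitute $\xi=\lambda\big(\eta_1,(\ell\eta_1+\eta_2)/q\big)$. The Jacobian is $\lambda^2/q$. The factor $W_{\lambda,\ell}\hat\Psi$ becomes a function with uniformly bounded derivatives, supported where $\frac15\le|\eta_1|\le2$ and $|\eta_2|\le2$. The argument of $\widehat{w^2}$ becomes

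$$\frac\lambda{qm}(\alpha\eta_1+\tau_{k,2}\eta_2),\qquad\alpha=q\tau_{k,1}+\ell\tau_{k,2}.$$

If $q>1$, then $\lambda/(qm)=1$. If $q=1$, then $\lambda/(qm)\le1$ and $\alpha$ is bounded. In both cases this factor and all its $\eta$-derivatives decay rapidly in $|\alpha|$ on the support. Integration by parts gives

$$|t(k,\ell,y)|\le C\,m^{-1}q^{-1/2}(1+d)^{-99},\tag{7.5}$$

where, with $y'=y-x_k$,

$$d=d(k,\ell,y)=|\alpha|+\lambda|y_1'+\ell y_2'/q|+\lambda|y_2'|/q .$$

**Counting.** Fix $k$ and $\rho\ge1$. At most $C\rho$ values of $\ell$ have $|\alpha|\le\rho$. This is clear if $|\tau_{k,2}|\ge|\tau_k|/4$. Otherwise $|\alpha|\ge q|\tau_k|/3$ for all $4q+1$ values of $\ell$, and the claim again follows. Since $y$ runs over $L_1^{-1}\mathbb Z\times L_2^{-1}\mathbb Z$, we obtain

$$\#\{(\ell,y):d(k,\ell,y)\le\rho\}\le C\rho^3.\tag{7.6}$$

Keep the index $(\ell,z)$ if $d(k,\ell,y)\le R^{1/48}$ for some $k$ and some $y\in z+\mathbb Z^2$. This keeps at most $CmR^{1/16}\le C\sqrt NR^{-1/16}$ indices. By (7.5) and (7.6), the remaining coefficients have $\ell_1$ norm at most $Cq^{-1/2}R^{-2}$.

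To bound their supremum, put $D=q/\lambda\in[1/m,1]$ and note that $|y'|\le CDd$. Comparing the sum over $k$ with the integral in (7.1), we see that every coefficient is at most

$$Cm^{-1}q^{-1/2}\cdot mD=Cq^{-1/2}D.$$

The remaining energy is thus at most $CR^{-2}D/q=C/(NR)$. ∎

### 7.3 The Block Transform

We turn to $T_{N,M}$. Let $Q_z$ be the closed square of side $2b$ centred at $z$. Call $z$ an *edge index* if $Q_z$ meets $\Gamma$ but not $\partial\square$. There are $O(1/b)$ edge indices. Recall that $b^2\le1/N$ and $b\le1/M$.

**Blocks without an edge.** For any other $z$, we have $f=f(z)+O(b)$ on $Q_z$. When $Q_z$ meets $\partial\square$, this holds because $f_0$ and $f_1$ vanish there. Hence $c_z=f(z)+O(b)$, and the residual in (2.3) has energy $O(b^4)$. Discarding all these residuals costs $O(b^2)=O(1/N)$.

**Blocks with an edge.** By the two-disc condition, $B$ differs within $Q_z$ from a half-plane $H$ by a set of area $O(b^3)$. Also $\|\bar w_z-w_z\|_\infty\le C/M$. So for suitable bounded constants $\alpha_0,\alpha_1$,

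$$\big\|\bar w_z(Pf-c_z)-P\big(w_z(\alpha_0+\alpha_11_H)\big)\big\|^2\le C(b^3+b^2M^{-2})\le Cb^2/M .$$

Rescale the padded array to $\square$. The function $w_z(\alpha_0+\alpha_11_H)$ is then supported in $\Delta$, and by (1.1) it is a bounded multiple of a member of $\mathcal E(A)$. By the result for $T_{32M}$, we can keep $O(\sqrt M)$ coefficients and leave energy $O(b^2/M)$.

Over all edge indices, we keep $O(\sqrt M/b)=O(N/\sqrt M)$ coefficients and leave energy $O(b/M)=O(1/N)$.

**The block means.** Replace $c_z$ by $f(z)$ at all indices other than edge indices. This changes the array $(bc_z)$ by energy $O(b^2)$.

At each dyadic length $\rho\ge b$, keep the $O(1/\rho)$ wavelets whose supporting squares come within $2b$ of $\Gamma$. Keep also all coefficients at lengths $\rho\ge N^{-1/4}$. The number kept is $O(1/b+\sqrt N)=O(N/\sqrt M)$.

Every other wavelet sees samples of a $C^2$ function and annihilates affine sequences, so its coefficient is $O(\rho^3)$. There are $O(\rho^{-2})$ wavelets at length $\rho$. The discarded energy is therefore at most $C\sum_{\rho<N^{-1/4}}\rho^4\le C/N$. This proves Theorem 4.3. ∎

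## 8 Discussion

For well-conditioned frames and $n\le cN$, we have determined up to constants which coefficient tails are attainable on pixel arrays, and what each costs a stable linear algorithm. Theorem 1.3 and the aliasing bound use only windowed straight edges, so additional smoothness of the edges does not help. The frames attaining the bounds depend on the target accuracy, and Theorem 1.4 makes no claim about the logarithmic factor for the fixed frame of [4].

Our cost bounds concern linear algorithms that compute the whole analysis or synthesis map. They do not cover nonlinear searches for a few large coefficients.

Some hypothesis such as bounded gain appears to be needed for the full logarithm. A recent preprint [13] announces a discrete Fourier transform of length $d$ in $O(d(\log d)^{1-10^{-13}})$ exact operations with unrestricted constants. Since $T_N$ consists of Fourier transforms and $O(N^2)$ further operations, that result would compute it in $o(N^2\log N)$ operations. By Theorem 1.3, any linear circuits achieving this must have unbounded gains. We do not know whether the curvelet rate at pixel accuracy forces superlinear size when the gains are unrestricted.
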